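# Learning Smoothed Hardware-Efficient Lattice Circuits of Polylogarithmic Depth from Classical Samples in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum generators of logarithmic depth can avoid barren plateaus because the local terms of their loss have large gradients. This leaves open whether local terms identify the target distribution, and whether the target can be learned at all. We study both questions for $n$-qubit hardware-efficient circuits built from single-qubit rotations and $d$ layers of nearest-neighbour CZ gates, on a torus of fixed dimension at least two. The target is the output of the same circuit with *smoothed* angles, which may be uniformly random, or arbitrary up to inverse-polynomial random noise. We prove that, with high probability, the total variation distance from the target to every generator in the family is at most $n^{\mathrm{poly}(d)}$ times the largest discrepancy between their marginals of diameter $\mathrm{poly}(d)$. We then give a classical algorithm that learns such a generator from computational-basis samples, to inverse-polynomial error, in time $n^{\mathrm{poly}(d)}$. This is quasi-polynomial at polylogarithmic depth and subexponential up to a small polynomial depth. For quantum generative adversarial networks (qGANs) with these generators and targets, two-neuron discriminators control the global error. The first result is false without smoothing. We do not prove convergence of gradient-based training.

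## 1 Introduction

A quantum generator is a parameterized circuit whose measurement outcomes should reproduce a distribution known only through samples. Letcher, Woerner and Zoufal [1] showed that hybrid qGANs [2] with logarithmic-depth generators have no barren plateau. In their analysis, the discriminator induces an observable with local and global terms, and the local terms keep the gradient large. They stress that this is only a necessary condition for learning. They also caution that local losses can miss correlations in the data, a concern made precise in [3].

Two questions therefore stand between large gradients and a scalable generative model. If a generator matches the local statistics of the target, is it close to the target? And can such a generator be found without exponential effort?

Both are difficult because the data are classical. Local reduced density matrices determine a shallow-circuit state, but samples reveal only their diagonals. Likelihoods are of little help either, since in two dimensions output probabilities are #P-hard to approximate in the worst case, already at constant depth [4].

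We answer both questions for smoothed targets produced by the CZ version of the EfficientSU2 ansatz, on a torus of fixed dimension $D\ge2$. First, local statistics control total variation distance, with a loss that is only singly exponential in a polynomial of the depth (Theorem 1). The competing generator is arbitrary, so it may be the result of any training procedure. Second, a classical algorithm learns the generator with the same overhead (Theorem 2). For inverse-polynomial smoothing and error, it runs in quasi-polynomial time at logarithmic depth, where the argument of [1] rules out barren plateaus, and at every polylogarithmic depth.

The main idea is to recover the measurement bases that were never used. We show that the statistics of the other qubits leave only a bounded list of possibilities for how a given qubit would respond to any measurement. The axis along which that qubit was really measured is random and independent of this list, so its statistics eliminate the wrong entries.

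Section 2 gives background and related work. Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2 Background

### 2.1 Quantum Generators

A circuit preparing $|\psi(\theta)\rangle$ generates the distribution $p_\theta(x)=|\langle x|\psi(\theta)\rangle|^2$ on $\{0,1\}^n$. A *proper learner* receives independent samples from $p_\theta$ and returns angles $\hat\theta$ for the same circuit. Its error is the total variation distance $\mathrm{TV}(p_\theta,p_{\hat\theta})=\frac12\sum_x|p_\theta(x)-p_{\hat\theta}(x)|$.

### 2.2 Locality

Qubits sit on the torus $\mathbb Z_L^D$, with $L\geq3$ and $n=L^D$. Distances are in the $\ell_\infty$ norm. For a set $T$ of sites, let
$$q_T(\theta)=\Pr_{x\sim p_\theta}[\,x_j=1\text{ for all }j\in T\,].$$
By inclusion–exclusion, the numbers $q_T$ with $T\subseteq S$ determine the marginal on $S$. Throughout, $\mathrm{poly}(d)$ denotes a polynomial that depends only on $D$.

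### 2.3 Related Work

Hinsche et al. [5] proved worst-case hardness of learning output distributions under a cryptographic assumption. Nietner et al. [6] proved average-case statistical-query lower bounds for brickwork circuits of superlogarithmic depth. Rudolph et al. [3] observed that low-body losses cannot separate general distributions with equal low-order marginals. Theorem 1 shows that this obstruction disappears for smoothed targets within our circuit family.

Shallow circuits can be learned with *quantum* access to the circuit or to copies of its state [7–11]. Those algorithms choose their inputs or measurement bases, which our learner cannot do. The last stage of our proof uses the edges of light-cones, an idea taken from [10]. Huang et al. [12] give efficiently learnable and classically hard generative models whose training data consist of inputs together with outputs. We know of no earlier subexponential-time guarantee for learning lattice generators of growing depth, in dimension at least two, from unconditional samples in a single basis.

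We use smoothed analysis in the sense of [13]. Theorem 1 is a form of the restricted approximability studied for classical GANs in [14]. Passing from a Jacobian rank to uniqueness is similar in spirit to results on secant varieties [15]. Lemma 2 is a version of Yomdin's quantitative Sard theorem [16].

## 3 Results

### 3.1 Main Theorem

**Definition 1 (Generator class).** Let $\mathrm{CZ}$ be the product of controlled-$Z$ gates over all edges of the torus, and write $R_P(s)=e^{-isP/2}$. Set
$$|\psi_0\rangle=\bigotimes_jR_Y(a_{j,0})|0\rangle,\qquad |\psi_t\rangle=\Big(\bigotimes_jR_Y(a_{j,t})R_Z(b_{j,t})\Big)\mathrm{CZ}\,|\psi_{t-1}\rangle .$$
The generator of depth $d\ge1$ has angles $\theta=(a,b)$ and state $|\psi(\theta)\rangle=|\psi_d\rangle$.

Since $R_Z$ commutes with CZ, this is an EfficientSU2 circuit with $(R_Y,R_Z)$ layers and CZ entanglers. It belongs to the circuit class of [1]. It can also emulate any nearest-neighbour circuit in the same dimension with constant overhead (Appendix C).

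**Definition 2 (Smoothed target).** For $0<\sigma\le1$, the angles are *$\sigma$-smooth* if they are independent and each has density at most $1/\sigma$.

Uniform angles are $1$-smooth. Arbitrary angles, each perturbed uniformly in an interval of length $\sigma$, are $\sigma$-smooth. The angles are drawn once and are the same for all samples.

**Definition 3 (Local discrepancy).** Let $\Delta_R(\theta,\theta')$ be the maximum of $|q_T(\theta)-q_T(\theta')|$ over sets $T$ of diameter at most $R$.

**Theorem 1.** *Fix $D\ge2$. There are polynomials $R$ and $E$ with the following property. For every size $n=L^D$, depth $d$, $\sigma$-smooth $\theta$ and $\delta\in(0,\frac12]$, with probability at least $1-\delta$,*
$$\mathrm{TV}(p_\theta,p_{\theta'})\le\Big(\frac n{\sigma\delta}\Big)^{E(d)}\,\Delta_{R(d)}(\theta,\theta')\qquad\text{for all }\theta'.$$

Only the target is random. The bound holds simultaneously for all $\theta'$, including degenerate angles and angles chosen using $\theta$.

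### 3.2 Quantum GANs

These generators have no barren plateau at logarithmic depth, in any dimension. By [1, Theorem 1], the variance of $\langle Z_j\rangle$ equals its mean square over angles in $\{0,\pi/2\}$. This is at least $2^{-(d+1)}$, because $\langle Z_j\rangle=1$ whenever all $a_{j,t}$ vanish. By [1, Theorem 2], a suitably initialized discriminator gives this term a non-vanishing weight.

Theorem 1 supplies a guarantee at the other end of training. Let $\ell(s)=\max(s,\gamma s)$ be a leaky ReLU with $0\le\gamma<1$, and put $s_T=1-|T|+\sum_{j\in T}x_j$. The network
$$\mathcal D_T(x)=\frac{\ell(s_T)+\gamma\,\ell(-s_T)}{1-\gamma^2}=\prod_{j\in T}x_j$$
has two hidden neurons and mean $q_T$. This gives the following.

**Corollary 1.** *Let $D\geq2$ be fixed, $d\le\mathrm{polylog}(n)$, and $\sigma,\delta,\varepsilon\ge1/\mathrm{poly}(n)$. There are $R=\mathrm{polylog}(n)$ and $\tau=2^{-\mathrm{polylog}(n)}$ such that the following holds for a $\sigma$-smooth target, with probability at least $1-\delta$. If a depth-$d$ generator matches the target's mean of every $\mathcal D_T$ of diameter at most $R$ to within $\tau$, then it is within total variation distance $\varepsilon$ of the target.*

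For these targets, every exact minimizer of the local discrepancy therefore reproduces all global correlations. Global terms may still help an optimizer reach a minimizer, as the experiments in [1] suggest.

### 3.3 Learning from Samples

**Theorem 2.** *Fix $D\ge2$. There is a classical algorithm that takes $L,d,\sigma$, parameters $\varepsilon,\delta\in(0,\frac12]$, and samples from $p_\theta$ for an unknown $\sigma$-smooth $\theta$. It uses*
$$\Big(\frac n{\sigma\varepsilon\delta}\Big)^{\mathrm{poly}(d)}$$
*samples and time. With probability at least $1-\delta$ over $\theta$ and the samples, it returns $\hat\theta$ with $\mathrm{TV}(p_\theta,p_{\hat\theta})\le\varepsilon$.*

For inverse-polynomial $\sigma,\varepsilon,\delta$, the cost is quasi-polynomial at polylogarithmic depth. It is at most $2^{O(\sqrt n)}$ for $d\le n^c$, where $c>0$ depends on $D$.

The algorithm fits each local window separately. In general, gluing local fits on a lattice is a hard constraint satisfaction problem. Here the proof of Theorem 1 shows that each fit is correct near its centre up to one sign, and the signs can be aligned along a spanning tree.

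## 4 Conclusion and Outlook

For smoothed hardware-efficient generators on tori of dimension at least two, single-basis local statistics determine the whole output distribution. The cost of learning it is singly exponential in a polynomial of the depth.

The exponents are large, so the algorithm is not practical. We assume a known architecture and a noiseless target within the family, and our rank argument uses two lattice directions, so it does not cover a chain. The main open questions are whether logarithmic depth admits a polynomial-time learner, and whether gradient-based adversarial training finds the generator that Theorem 1 identifies.

## A Proof of Theorem 1

Call $\theta$ *canonical* if $a_{j,0}\in[0,\pi]$ and $a_{j,t}\in[0,\pi/2]$ for all $j$ and all $t\ge1$. Let $\bar\theta=(a,-b)$. This conjugates the state, so $p_{\bar\theta}=p_\theta$. Angles are compared modulo $2\pi$.

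Most of the proof is local, and we carry it out on $\mathbb Z^D$. Write $B_r$ for the box of radius $r$ around the origin. The reduced state on a finite set $W$ depends only on the $N$ angles within distance $d$ of $W$. Let $\mu$ be the uniform probability measure on their torus $\mathbb T^N$.

Given $\delta\in(0,\frac12]$, write $x\lesssim y$ for $x\le\delta^{-\mathrm{poly}(d)}y$. This absorbs factors $2^{\mathrm{poly}(d)}$, so the choice of norm on $\mathrm{poly}(d)$ qubits is immaterial. We may chain $\mathrm{poly}(d)$ such inequalities when they have a common exponent.

**Proposition 1 (Local rigidity).** *There is a box $W\supseteq B_1$ of side $\mathrm{poly}(d)$ such that, for every $\delta$, all canonical $\theta\in\mathbb T^N$ outside a set of measure at most $\delta$ have these properties.*

1. *Every angle satisfies $|\sin2\theta_k|\gtrsim1$.*
2. *Let $\theta'$ be canonical and $\tau=\max_{T\subseteq W}|q_T(\theta)-q_T(\theta')|$. Then one of $\theta',\bar\theta'$ agrees with $\theta$ at all sites of $B_1$, up to error $\lesssim\tau$.*

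Primes denote quantities evaluated at $\theta'$, and $x\approx y$ means $\|x-y\|\lesssim\tau$. Our conclusions compare bounded quantities, so they are trivial when $\tau\gtrsim1$. We may therefore assume that $\tau$ is below any required threshold $\delta^{\mathrm{poly}(d)}$.

Pauli expectation values are integer polynomials in the sines and cosines of the angles, of degree at most one in each angle. Hence the minors, determinants and traces used below have degree $\mathrm{poly}(d)$ and Fourier coefficients in $2^{-\mathrm{poly}(d)}\mathbb Z[i]$. A nonzero one has supremum at least $2^{-\mathrm{poly}(d)}$. Lemma 1, at the end of this appendix, then gives:

> $(*)$ Any $2^{\mathrm{poly}(d)}$ nonzero polynomials of this kind all have modulus $\gtrsim1$ outside a set of measure $\delta/4$.

### (A) Canonical angles

Two moves at a site $j$ preserve $p_\theta$.

First, $R_Y(a)=ZR_Y(-a)Z$. Each $Z$ is absorbed by an adjacent $R_Z$, by the initial state, or by the measurement. So we may negate $a_{j,t}$, at the cost of shifting some $b$ angles by $\pi$.

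Second, let $t\ge1$ and write $R_Y(a_{j,t})\propto R_Y(a_{j,t}+\pi)Y$. Moving $Y$ backwards negates $b_{j,t}$, adds $\pi$ to $b_{k,t}$ at each neighbour $k$, and adds $\pi$ to $a_{j,t-1}$.

Applying these moves for $t=d,\dots,0$ makes any $\theta$ canonical. Each angle $\theta_k$ is replaced by one of the four values $\pm\theta_k$, $\pm\theta_k+\pi$.

### (B) Rank in the presence of unobserved sites

Let $\mathrm{rk}(S)$ be the generic Jacobian rank of $(q_T)_{T\subseteq S}$. Put $m=(d+1)^2$ and $\Lambda=[1,w]^D$. Let $\mathcal H\subset\Lambda$ be a set of *holes*, at distance more than $m+2$ from each other and from the complement of $\Lambda$. We claim that
$$\mathrm{rk}(\Lambda\setminus\mathcal H)\ge(2d+1)(w-m)w^{D-1}-2|\mathcal H|.\tag{1}$$

**Leading order.** Replace $a_{j,t}$ by $\lambda a_{j,t}$ at every site that is not a hole. For $T$ avoiding the holes,
$$q_T=\lambda^{2|T|}\big(q_T^0+O(\lambda)\big).$$
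A nonzero Jacobian minor of the $q_T^0$ gives a nonzero minor of the $q_T$, so it suffices to bound the rank of the $q^0_T$.

At leading order, each site of $T$ flips from $0$ to $1$ exactly once, and all other non-hole sites remain $0$. A flip of site $j$ at time $t\in\{0,\dots,d\}$ has amplitude
$$z_{j,t}=\tfrac12a_{j,t}\,e^{i(b_{j,t+1}+\dots+b_{j,d})}.$$
Adjacent sites flipping at times $s,t$ contribute the sign $\Sigma_{st}=(-1)^{d-\max(s,t)}$. The matrix $\Sigma$ is invertible, since subtracting from each row the next one makes it triangular with nonzero diagonal. A hole with one neighbour flipping at time $t$ receives a $Z$ in layers $t+1,\dots,d$. Call its final state $|h_t\rangle$.

**A triangular system.** To each non-hole site $j\in\Lambda$ with $j_1>m$, assign the segments
$$T_l(j)=\{j-le,\dots,j-e,j\},\qquad1\le l\le m.$$
Here $e=e_1$, unless one of those segments contains a hole, in which case $e=e_2$. All chosen segments lie in $\Lambda\setminus\mathcal H$, and a hole is adjacent to at most one site of a segment.

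Form a block with rows $q^0_{T_l(j)}$ and, as columns, the $2d+1$ angles at $j$. If $j+e_1$ is a hole, add its $2d-1$ angles with $t<d$ to the columns. Order the blocks lexicographically by $j$. The rows of a block depend only on sites of its segments and on adjacent holes. Every neighbour of a hole $h$ is lexicographically at least $h-e_1$. The Jacobian is therefore block triangular, and it suffices to show that each diagonal block has full column rank somewhere.

**The diagonal blocks.** Set the angles of holes outside the block to zero. Then
$$q^0_{T_l(j)}=\xi_l^\dagger\Gamma\xi_l,\qquad\Gamma_{st}=\bar z_{j,s}z_{j,t}\langle h_s|h_t\rangle,$$
where the overlaps are $1$ if the block has no hole, and
$$\xi_l=\Sigma\,\mathrm{diag}(z_{j-e})\,\Sigma\cdots\mathrm{diag}(z_{j-(l-1)e})\,\Sigma\,z_{j-le}.$$
Choose $z_{j-e},z_{j-2e},\dots$ in turn, with nonzero entries. Up to a phase, each $\xi_l$ ranges over a dense subset of $\mathbb C^{d+1}$. So the $m$ matrices $\xi_l\xi_l^\dagger$ can be made a basis of the Hermitian matrices, and the rows then determine $\Gamma$ linearly.

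It remains to see that the map from the block's angles to $\Gamma$ is generically an immersion. The diagonal of $\Gamma$ locally determines the $a_{j,t}$, and hence $\Gamma$ determines the moduli of the overlaps.

For a hole with angles $a_t,b_t$, let $r_t$ be the Bloch vector it would have in isolation after $R_Y(a_t)$. Put
$$\nu(a,b)=(-\sin a\cos b,\ \sin a\sin b,\ \cos a),\qquad\nu_t=\nu(a_t,b_t).$$
Direct calculation gives $\langle h_1|h_0\rangle=\cos a_0$ and, for $1\le t<d$,
$$\langle h_{t+1}|h_t\rangle=\nu_t\cdot r_{t-1},\qquad|\langle h_{t+1}|h_{t-1}\rangle|^2=(\nu_t\cdot\hat z)^2+\big(\nu_t\cdot(\hat z\times r_{t-1})\big)^2.$$
Rotate about $\hat z$ so that $r_{t-1}=(s,0,c)$. As functions of $\nu_t$ on the sphere, these two expressions have Jacobian $\pm2sc\,\nu_{t,y}(\nu_t\cdot r_{t-1})$, which is generically nonzero. Thus the moduli locally determine the hole's angles, one layer at a time. Finally, $\langle h_t|h_{t-1}\rangle$ is real and generically nonzero, so the argument of $\Gamma_{t,t-1}$ determines $b_{j,t}$ modulo $\pi$. This proves (1).

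**Reference sets.** Let $|\chi\rangle=\mathrm{CZ}|\psi_{d-1}\rangle$. The circuit measures site $j$ of $\chi$ along the axis $\nu_j=\nu(a_{j,d},b_{j,d})$. From now on, subscripts on $\nu$ refer to sites. For a site $i$ and a set $\alpha\not\ni i$, define
$$v_\alpha=\Big\langle\chi\Big|\,\vec\sigma_i\prod_{j\in\alpha}\frac{I-\nu_j\cdot\vec\sigma_j}2\Big|\chi\Big\rangle\in\mathbb R^3,\qquad y_\alpha=\nu_i\cdot v_\alpha=q_\alpha-2q_{\alpha\cup\{i\}}.\tag{2}$$
Here $\vec\sigma=(X,Y,Z)$. The vector $v_\alpha$ has norm at most one and does not depend on any axis outside $\alpha$.

Let $V$ be the $3\times3$ matrix with columns $v_{\alpha_l}$, where $\alpha_l=\{i-(l+1)e_1,\dots,i-e_1\}$ for $l=1,2,3$. Treat $i$ as a hole. Up to a common rotation, the leading terms of these columns are the Bloch vectors of $\sum_t\xi_{l,t}z_{i-e_1,t}|h_t\rangle$. The $|h_t\rangle$ generically span $\mathbb C^2$, so these Bloch vectors can be made independent. Hence $\det V$ is a nonzero polynomial.

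### (C) A box of redundant sites

Put $r=d^2+4d+1$. Take $w$ to be a multiple of $s=2(r+m+3)+1$, and tile $\Lambda$ by $J=(w/s)^D$ cubes of side $s$.

Start with $S=\Lambda$ and visit the cubes in turn. If the central box of radius $r$ contains a site $i$ with $\mathrm{rk}(S)-\mathrm{rk}(S\setminus i)\ge3$, delete one such site and continue. Otherwise stop.

If we never stop, the rank falls by at least $3J$. But $\mathrm{rk}(\Lambda)\le(2d+1)(w+2d)^D$, so by (1) it falls by at most $2J+O(d^3w^{D-1})$. This is less than $3J$ for a suitable $w=O(d^3s^D)=\mathrm{poly}(d)$.

So the procedure stops. After a translation, we obtain a box $W$ and a set $S\subseteq W$. The set $S$ contains $A=B_r$ and the reference sets of all sites of $A$, and
$$\mathrm{rk}(S)-\mathrm{rk}(S\setminus i)\le2\qquad\text{for every }i\in A.\tag{3}$$

### (D) Changing one measurement axis

Fix $i\in A$, and let $\alpha,\beta$ range over subsets of $S\setminus i$. Let $O_i$ be the orthogonal polar factor of $M=(V')^{-\mathsf T}V^{\mathsf T}$. If $V$ or $V'$ is singular, set $O_i=I$.

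**Claim.** *For $\theta$ outside a set of measure $\delta$, and for every $\theta'$,*
$$v'_\alpha\approx O_iv_\alpha\ \text{ for all }\alpha,\qquad\nu_i'\approx O_i\nu_i.\tag{4}$$
*Here $\tau$ need only bound the discrepancies of the $q_T$ with $T\subseteq S$.*

**Step 1: the Gram matrix is algebraic over the other statistics.** Let $G_{\alpha\beta}=v_\alpha\cdot v_\beta$. Let $\mathbb F$ be the field generated over $\mathbb R$ by the $q_\alpha$. Let $\Omega$ be an algebraic closure of the field generated by all the sines and cosines. In characteristic zero, transcendence degree equals generic Jacobian rank. By (2) and (3), the polynomials over $\mathbb F$ that vanish at $y=(y_\alpha)$ define a variety of dimension at most two.

The axis $\nu_i$ is a generic point of the sphere over the field generated by all other angles. That field contains $\mathbb F$ and the coordinates of every $v_\alpha$. So the variety contains
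$$Q=\{(u\cdot v_\alpha)_\alpha:\ u\in\Omega^3,\ u\cdot u=1\}.$$
Since $\det V\neq0$, the set $Q$ is an irreducible surface. It is therefore one of the variety's finitely many components, and these are permuted by $\mathrm{Aut}(\Omega/\mathbb F)$.

Moreover, $Q$ determines $G$. Two injective linear parameterizations of $Q$ differ by a linear map preserving the sphere, and such a map is orthogonal. Thus each $G_{\alpha\beta}$ has a finite orbit, and is algebraic over $\mathbb F$.

Choose a transcendence basis $f=(f_1,\dots,f_k)$ among the $q_\alpha$. We conclude that each $\nabla G_{\alpha\beta}$ lies in the row span of $Df$ wherever $Df$ has rank $k$.

**Step 2: a list independent of the axis.** Apply Lemma 2 to $f$, with exceptional measure $\delta/4$. It gives $\eta\gtrsim1$ such that, for small $\tau$, the point $\theta'$ lies in the closed set $\mathcal R$ where some $k\times k$ minor of $Df$ has modulus at least $\eta$.

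At a point of $\mathcal R$, complete $f$ to a chart using the angles outside that minor. The inverse Jacobian and the second derivatives of this chart are $\lesssim1$. By the inverse function theorem, there is a uniform radius $\varrho\gtrsim1$ with the following property. Any point within distance $\varrho$ is reached by a path that is straight in the chart, and along which the minor has modulus at least $\eta/2$.

On this path, Step 1 and Cramer's rule give $dG_{\alpha\beta}=\sum_lc_l\,df_l$ with $|c_l|\lesssim1$. Integrating,
$$\|G(\theta_1)-G(\theta_2)\|\lesssim\|f(\theta_1)-f(\theta_2)\|\qquad\text{if }\theta_1\in\mathcal R,\ \|\theta_1-\theta_2\|\le\varrho.$$

Cover $\mathbb T^N$ by $\lesssim1$ closed cells of diameter at most $\varrho$. In each cell $c$ meeting $\mathcal R$, choose a point of $c\cap\mathcal R$ that minimizes $\|f(\cdot)-f(\theta)\|$, and let $G^c$ be its Gram matrix. For the cell containing $\theta'$, we have $G^c\approx G'$. The list $(G^c)$ depends on $\theta$ only through $f(\theta)$, so it does not depend on $(a_{i,d},b_{i,d})$.

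**Step 3: the axis eliminates wrong entries.** Use the subscript $0$ for the three reference sets, so that $G_{00}=V^{\mathsf T}V$ and $y_0=V^{\mathsf T}\nu_i$. Let $\omega_c$ be a unit eigenvector for the least eigenvalue of $G^c_{00}$. Consider the following functions of a unit vector $u$, the last two only when $G^c_{00}$ is invertible:
$$u\cdot V\omega_c,\qquad u^{\mathsf T}\big(V(G^c_{00})^{-1}V^{\mathsf T}-I\big)u,\qquad u\cdot\big(v_\alpha-V(G^c_{00})^{-1}G^c_{0\alpha}\big).\tag{5}$$
There are $\lesssim1$ of them, and their coefficients do not depend on $(a_{i,d},b_{i,d})$. Apply Lemma 1 in these two angles, followed by a union bound and Fubini's theorem. Outside a set of measure $\delta/4$, each function $g$ in (5) satisfies
$$\sup_u|g(u)|\lesssim|g(\nu_i)|.\tag{6}$$
All choices above can be made semialgebraically, so this set is measurable. By $(*)$, we may also assume $|\det V|\gtrsim1$.

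Now let $c$ be the cell of $\theta'$. For the first function, (6) gives $|\omega_c\cdot y_0|\gtrsim1$. We also have $y\approx y'$ and
$$|\omega_c\cdot y_0'|^2\le\omega_c^{\mathsf T}G'_{00}\omega_c\approx\omega_c^{\mathsf T}G^c_{00}\omega_c.$$
So the least eigenvalue of $G^c_{00}$ is $\gtrsim1$, and the same holds for $G'_{00}$.

The primed quantities satisfy the exact identities
$$(y_0')^{\mathsf T}(G'_{00})^{-1}y_0'=1,\qquad y'_\alpha=G'_{\alpha0}(G'_{00})^{-1}y_0'.$$
Hence the last two functions in (5) are $\approx0$ at $u=\nu_i$. By (6), their coefficients are $\approx0$. Replacing $G^c$ by $G'$, this says
$$M^{\mathsf T}M\approx I,\qquad v_\alpha\approx M^{\mathsf T}v'_\alpha.$$
Thus $M\approx O_i$. Finally, $\nu_i'=(V')^{-\mathsf T}y_0'\approx M\nu_i$. This proves (4).

### (E) Changing all axes in the box

List the sites of $A$ as $i_1,\dots,i_K$, with non-increasing first coordinate. Draw independent uniform unit vectors $u_1,\dots,u_K$.

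Let $\theta^{(s)}$ be $\theta$ with the axes at $i_1,\dots,i_s$ replaced by $u_1,\dots,u_s$, using polar angles in $[0,\pi]$. Define $\theta'^{(s)}$ in the same way from $\theta'$ and the axes $O_{i_1}u_1,\dots,O_{i_s}u_s$. The reference sets of $i_{s+1}$ avoid $i_1,\dots,i_s$. So its matrices $V$, $V'$ and $O_{i_{s+1}}$ are unchanged by these replacements.

If $\theta\sim\mu$, then $\theta^{(s)}$ has density at most $\pi^K$ with respect to $\mu$. Apply (D) with $\delta/(4K\pi^K)$ in place of $\delta$. By Markov's inequality, the following holds for all $\theta$ outside a set of measure $\delta/2$. With probability at least $\frac12$ over the $u_s$, every $\theta^{(s)}$ with $s<K$ avoids the exceptional set for $i_{s+1}$. This event does not depend on $\theta'$.

On this event, (2) and (4) show that each replacement increases the discrepancy on $S$ by a factor $\lesssim1$, with the same exponent at every step. After $K=\mathrm{poly}(d)$ steps,
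$$q_T(\theta^{(K)})\approx q_T(\theta'^{(K)})\qquad\text{for all }T\subseteq A.$$
Along the way, we also obtain $\nu_i'\approx O_i\nu_i$ for all $i\in A$.

The difference of the two sides is a trigonometric polynomial in the $2K$ angles of the $u_s$. It is small on a set of measure at least $\pi^{-K}/2$. By Lemma 1, it is $\approx0$ for all choices of axes. Consequently, all Pauli expectation values of $\chi$ and $\chi'$ on $A$ agree, up to the maps $O_i$ and an error $\lesssim\tau$.

Now apply the last rotations, which take $\nu_i$ and $\nu_i'$ to $\hat z$. In these frames, each $O_i$ approximately fixes $\hat z$. An orthogonal map fixing $\hat z$ is a rotation about $\hat z$, possibly composed with $Y\mapsto-Y$, which is transposition. Writing $\rho_t=|\psi_t\rangle\langle\psi_t|$, we obtain a set $B\subseteq A$ and angles $\zeta_j$ such that
$$\rho_d'\approx U_\zeta\,\rho_d^{\mathsf T_B}\,U_\zeta^\dagger\quad\text{on }A,\qquad U_\zeta=\bigotimes_jR_Z(\zeta_j).\tag{7}$$

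### (F) Recovering the angles

**The transpositions agree.** Let $A_j$ be the box of radius $2d$ around $j$. In a depth-$d$ state, site $j$ and the complement of $A_j$ are in a product state, because their light-cones are disjoint. The global state is pure, so complementary regions have the same nonzero spectrum. It follows that
$$P_j(\rho)=\mathrm{Tr}\,\rho_{A_j\setminus j}^3-\mathrm{Tr}\,\rho_{A_j}^3\ \mathrm{Tr}\,\rho_j^3$$
vanishes on every such state. Since $P_j$ is invariant under single-site unitaries, (7) gives $P_j(\rho_d^{\mathsf T_B})\approx0$ for $j\in B_{r-2d}$.

Suppose $B$ contains exactly one of two adjacent sites $j,k$. Then $P_j(\rho_d^{\mathsf T_B})$ is a nonzero polynomial. To see this, set $a_{j,d-1}=a_{k,d-1}=\pi/2$ and all other angles to zero. This prepares a maximally entangled pair on $j,k$, and the value is $\frac14-\frac1{16}$.

By $(*)$, applied to all such $j$ and $B$, the set $B$ either contains $B_{r-2d}$ or is disjoint from it. After replacing $\theta'$ by $\bar\theta'$ if necessary, we may assume the latter.

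**Light-cones identify the $Z$ axis.** For $t\ge1$, let
$$|\phi_t\rangle=\bigotimes_jR_Z(b_{j,t})\,\mathrm{CZ}|\psi_{t-1}\rangle.$$
In this state, $Z_j$ has a backward light-cone of radius $t-1$, and any single-site operator has one of radius at most $t$. So for all single-qubit operators $F$ and $F'$,
$$\mathrm{Cov}_{\phi_t}\big(F_{j-e_1}Z_j,\ F'_{j+2te_1}\big)=0.\tag{8}$$
On the other hand, consider the $2\times2$ matrix
$$\Big[\mathrm{Cov}_{\phi_t}\big(F_{j-e_1}P_j,\ X_{j+2te_1}\big)\Big]_{F\in\{I,Y\},\ P\in\{X,Y\}}.\tag{9}$$
We show that its determinant is a nonzero polynomial.

A depth-$s$ circuit supported on a segment of $2s+1$ sites can make the $Z$ values of its two ends equal and uniformly random. For $s=0$, use $|+\rangle$. To extend the segment, prepare two new end sites in $|+\rangle$, apply CZ, and rotate them by $R_Y(-\pi/2)$.

Use this construction with $s=t-1$ on the segment from $j+e_1$ to $j+(2t-1)e_1$. At time $t-1$, also rotate $j+2te_1$ by $\pi/2$, and rotate $j-e_1$ and $j$ by $\pi/4$. Set all other angles to zero. The matrix (9) is then $\frac12I$. By $(*)$, we may assume that all these determinants, and all $\sin2\theta_k$, have modulus $\gtrsim1$. This is the same application of $(*)$ as for the $P_j$.

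**Peeling the layers.** Put $r_d=r-2d$ and $r_{t-1}=r_t-2t-1$, so that $r_0=1$. We show by downward induction that
$$\rho_t'\approx U_\zeta\rho_tU_\zeta^\dagger\quad\text{on }B_{r_t},\tag{10}$$
where $\zeta_j=b_{j,t+1}-b'_{j,t+1}$ if $t<d$. The case $t=d$ has just been proved.

For $t\ge1$, equation (10) says that $\phi_t'$ approximately equals $\phi_t$ rotated at each site by
$$g_j=R_Y(-a'_{j,t})R_Z(\zeta_j)R_Y(a_{j,t}).$$
Both states satisfy (8). Since (9) has an inverse of norm $\lesssim1$, we get $g_j^\dagger Zg_j\approx\pm Z$ for $j\in B_{r_t-2t}$. With $a=a_{j,t}$ and $a'=a'_{j,t}$, this reads
$$(\sin a',\,0,\,\cos a')\approx\pm(\sin a\cos\zeta_j,\ \sin a\sin\zeta_j,\ \cos a).\tag{11}$$
Both angles lie in $[0,\pi/2]$, and $\sin a,\cos a\gtrsim1$. So the sign is positive, $a'\approx a$ and $\zeta_j\approx0$. Hence $\phi_t'$ and $\phi_t$ approximately agree on $B_{r_t-2t}$. Undoing CZ costs one unit of radius and gives (10) for $t-1$.

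For $t=0$, equation (10) gives (11) directly with a positive sign. Since $a,a'\in[0,\pi]$, we again obtain $a'\approx a$ and $\zeta_j\approx0$.

We have now matched every $a$ and $b$ angle on $B_1$. The exceptional sets in (E) and (F) have total measure less than $\delta$. This proves Proposition 1. $\square$

### (G) From local to global

Let $R=w+2d+2$. If $L\le R$, every set has diameter at most $R$. Inclusion–exclusion then gives $\mathrm{TV}\le4^n\Delta_R$, which suffices because $n\le R^D$.

Otherwise, each translate of $W$ embeds in the torus together with its light-cone. Make $\theta$ and $\theta'$ canonical. By (A), any $N$ canonical angles of $\theta$ have joint density at most $(8\pi/\sigma)^N$ with respect to $\mu$. Apply Proposition 1 with
$$\delta_0=\frac\delta n\Big(\frac\sigma{8\pi}\Big)^N.$$
With probability at least $1-\delta$, its conclusions hold around every site. All implicit constants are at most some $\kappa=(n/\sigma\delta)^{\mathrm{poly}(d)}$.

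Write $\Delta=\Delta_R(\theta,\theta')$. Around each site, $\theta'$ is within $\kappa\Delta$ of $\theta$ or of $\bar\theta$. These two differ by at least $1/\kappa$ in each angle $b_{j,1}$. If $\Delta<1/(2\kappa^2)$, adjacent sites must therefore make the same choice, and so the choice is the same everywhere.

Changing one angle by $s$ changes the output distribution by at most $|s|/2$ in total variation. Thus $\mathrm{TV}\le(2d+1)n\kappa\Delta$. If instead $\Delta\ge1/(2\kappa^2)$, then $\mathrm{TV}\le1\le2\kappa^2\Delta$. This proves Theorem 1. $\square$

### Auxiliary lemmas

The first lemma is a standard Remez-type estimate.

**Lemma 1.** *If $g$ is a trigonometric polynomial on $\mathbb T^N$ of degree at most $k\geq1$ in each variable, then*
$$\mu\big\{|g|<(\delta/2kN)^{2kN}\|g\|_\infty\big\}\le\delta.$$

*Proof.* In one variable, $|g(s)|$ is a constant times a product of at most $2k$ factors $|e^{is}-re^{i\varphi}|$. Each factor lies between $(1+r)|\sin\frac{s-\varphi}2|$ and $1+r$. The sine is below $\epsilon$ with probability at most $\epsilon$. So $|g|\ge\epsilon^{2k}\|g\|_\infty$, except with probability $2k\epsilon$. For $N$ variables, start at a maximizer and randomize one coordinate at a time, with $\epsilon=\delta/2kN$. $\square$

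For the second lemma we use two facts from real algebraic geometry. In both, the total number of variables is $\mathrm{poly}(d)$.

- A formula with one quantifier block and $2^{\mathrm{poly}(d)}$ polynomials of degree $\mathrm{poly}(d)$ has a quantifier-free equivalent with $2^{\mathrm{poly}(d)}$ polynomials of degree $2^{\mathrm{poly}(d)}$ [17, Chapter 14].
- A set with such a quantifier-free description has at most $2^{\mathrm{poly}(d)}$ connected components [17, Chapter 7].

**Lemma 2.** *Let $f:\mathbb T^N\to\mathbb R^k$ have components among the $q_T$ with $T\subseteq W$, and generic rank $k$. There is $\eta\gtrsim1$ such that the following holds for $\theta$ outside a set of measure $\delta$. Whenever $\|f(\theta')-f(\theta)\|_\infty\le\eta$, some $k\times k$ minor of $Df(\theta')$ has modulus at least $\eta$.*

*Proof.* For $0<\eta\le1$, let $\mathcal C$ be the set of $(\theta',u)\in\mathbb T^N\times[-1,1]^k$ at which all $k\times k$ minors of $Df(\theta')$ have modulus at most $\eta$. Put $\Phi(\theta',u)=f(\theta')+\eta u$. If the conclusion fails at $\theta$, then $f(\theta)\in\Phi(\mathcal C)$. On $\mathcal C$, every $k\times k$ minor of $D\Phi$ has modulus at most $2^{\mathrm{poly}(d)}\eta$.

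In sine and cosine coordinates, $\mathcal C$ is compact and semialgebraic. Let $\mathcal Z$ consist of the lexicographically least point of each nonempty fibre of $\Phi|_{\mathcal C}$. Then $\Phi$ maps $\mathcal Z$ bijectively onto $\Phi(\mathcal C)$, so $\dim\mathcal Z\le k$.

The set $\mathcal Z$ is defined with one quantifier block. Fix the values of any $k$ of the variables $x=(\theta',u)$. For almost all values, the resulting slice of $\mathcal Z$ is finite, and by the two facts it has at most $2^{\mathrm{poly}(d)}$ points. The area formula, applied on the $k$-dimensional smooth part of $\mathcal Z$, gives
$$\mathrm{vol}\,\Phi(\mathcal C)=\int_{\mathcal Z}|d\Phi_1\wedge\dots\wedge d\Phi_k|\le\sum_{|I|=k}\int_{\mathcal Z}\Big|\det\frac{\partial\Phi}{\partial x_I}\Big|\,|dx_I|\le2^{\mathrm{poly}(d)}\eta.$$

Now fix a minor of $Df$ that is a nonzero polynomial. By $(*)$, its modulus is at least some $\eta_0\gtrsim1$ outside measure $\delta/2$. Fix the angles outside this minor. By Bézout's theorem, each value of $f$ has at most $2^{\mathrm{poly}(d)}$ preimages at which the minor is nonzero. Changing variables,
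$$\mu\{\theta:f(\theta)\in\Phi(\mathcal C)\}\le\delta/2+2^{\mathrm{poly}(d)}\eta/\eta_0.$$
Take $\eta=2^{-\mathrm{poly}(d)}\delta\eta_0$. $\square$

## B Proof of Theorem 2

Suppose first that $L\le R$, so that $n\le\mathrm{poly}(d)$. Estimate the entire distribution to within $\varepsilon/4$ in total variation. Then search a grid of angles of mesh $\varepsilon/(4(2d+1)n)$ for the closest generator. This meets the stated bounds.

Otherwise, take $\theta$ canonical and let $\kappa$ be as in part (G), with failure probability $\delta/2$. Put
$$\tau=\frac{\varepsilon}{100(2d+1)n\kappa^2}.$$
The algorithm has four steps.

1. Estimate $q_T$ to within $\tau$ for every $T$ contained in a translate $j+W$.
2. For each site $j$, search a grid of canonical local angles, of mesh $\tau/N$. Compute the statistics on $j+W$ to precision $\tau$, and accept a point $\theta^{[j]}$ if they are all within $3\tau$ of the estimates.
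3. Traverse a spanning tree of the torus. For a child $k$ of $j$, replace $\theta^{[k]}$ by its conjugate if this brings its value of $b_{j,1}$ closer to the value in $\theta^{[j]}$.
4. Return the angles $\hat\theta$ that agree with $\theta^{[j]}$ at each site $j$.

By Hoeffding's inequality, Step 1 succeeds with probability $1-\delta/2$ using $O\big(\tau^{-2}(|W|+\log(n/\delta))\big)$ samples. Step 2 then accepts some point, since it would accept the grid point nearest to $\theta$.

An accepted point has true discrepancy at most $5\tau$. By Proposition 1, it is within $5\kappa\tau$ of $\theta$ or $\bar\theta$ on $j+B_1$. These two alternatives differ by at least $1/\kappa>20\kappa\tau$ in $b_{j,1}$. So Step 3 aligns all fits with the same alternative, and
$$\mathrm{TV}(p_\theta,p_{\hat\theta})\le5(2d+1)n\kappa\tau\le\varepsilon.$$

Each grid has $O(N/\tau)^N$ points. Each point requires simulating $\mathrm{poly}(d)$ qubits, at cost $2^{\mathrm{poly}(d)}\mathrm{polylog}(1/\tau)$. Since $N=\mathrm{poly}(d)$, the total cost is $(n/\sigma\varepsilon\delta)^{\mathrm{poly}(d)}$. $\square$

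## C Justification of the Assumptions

**Smoothing is necessary for Theorem 1.** Prepare a cluster state on a straight path of $2k+1<L$ sites, and measure it in the $X$ basis. Leave all other sites in $|0\rangle$. This needs depth one, and any earlier layers can be idle. The only nontrivial $X$-type stabilizer is $X_1X_3\cdots X_{2k+1}$, so the outcomes on the path are uniform subject to one parity constraint.

Adding $\pi$ to the last $R_Y$ angle at an endpoint reverses this parity. The two distributions have disjoint supports, yet all their marginals of diameter less than $2k$ agree when $4k\le L$.

**The generator class is expressive.** Place data qubits on sites whose coordinates are all even, and use the midpoint of two neighbouring data sites as a mediator. A site in $|0\rangle$ is unaffected by CZ and does not affect its neighbours.

Prepare a mediator in $|+\rangle$, and apply CZ, then $R_X(s)$ on the mediator, then CZ. This applies $e^{-isZ\otimes Z/2}$ to the two data qubits and returns the mediator to $|+\rangle$. Arbitrary single-qubit gates are available between CZ layers, and three such interactions give any two-qubit gate. Theorems 1 and 2 therefore apply to any nearest-neighbour lattice circuit, once it has been compiled in this way and all its angles have been smoothed.

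**Smoothing preserves sampling hardness.** Perturbations of size $\sigma$ move the output distribution by $O(nd\sigma)$, which can be made inverse-polynomially small. For example, architecture I of [4] lies in our class, so its conjectured hardness of approximate sampling survives smoothing. That hardness concerns sampling from a circuit description. It does not by itself give a separation between quantum and classical learners [18], and we do not claim one.
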